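# The Optimal Calibration Error of Self-Consistency, With and Without Held-Out Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-consistency samples $n$ answers from a language model, returns the most frequent meaning, and reports its frequency as confidence. The same samples choose the answer and rate it, so even a perfectly calibrated model can be charged a calibration error of order $n^{-1/2}$. A recent proposal rates the answer on $m$ additional held-out samples. We determine the best that any confidence rule can do, assuming independent samples, exact semantic clustering, and rules that see only the samples for the current question. For $n\to\infty$ and $m=o(n)$, the minimax smooth calibration error over calibrated models with arbitrarily many answer classes is
$$\frac{1+o(1)}{\sqrt2\,\pi^{3/2}\,n}\int_0^{\sqrt{\log n}}e^{-m\xi^2/n}\,d\xi .$$
An explicit correction therefore reaches order $\sqrt{\log n}/n$ with no held-out samples, and $o(n/\log n)$ held-out samples do not improve the leading constant. We also treat arbitrarily miscalibrated models. Without held-out samples, a sampled confidence can replace the true probability of the returned answer, in every expected loss with two bounded derivatives, with optimal error $\Theta((\log n)^{3/2}/n)$.

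## 1 Introduction

Repeated sampling gives a confidence score for a model whose internal probabilities are hidden. One groups the sampled answers by meaning, returns the largest group, and reports its share [1–4]. The measured calibration error then has two sources: the model's answer distribution, and the rule that turns finitely many samples into a score. An evaluation should keep the second as small as possible.

Wang et al. [1] study two such rules. The same-sample score $\mathrm{Sem}_1$ suffers from the winner's curse. The held-out score $\mathrm{Sem}_2$ is conditionally unbiased, but its evaluation samples cannot vote. Under a fixed budget, holding out half the samples costs order $n^{-1/2}$ in accuracy on nearly tied questions. Their comparison raises two questions. How small can the sampling contribution to calibration error be? Is a held-out block needed to get there?

We answer both for smooth calibration error, uniformly over the number of answer classes.

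- **The exact minimax error.** Theorem 5.1 gives the optimum, including its constant, for every held-out size $m=o(n)$. At $m=0$ it has order $\sqrt{\log n}/n$, a nearly quadratic improvement on $\mathrm{Sem}_1$ with the same answer and no labels or extra generations.
- **Other voting rules cannot help.** By Theorem 5.2, the $m=0$ lower bound applies to every way of choosing a sampled answer that stays within $(\log n)^2/n$ of plurality's accuracy on calibrated models.
- **Arbitrary models.** Theorem 5.3 asks the sampled confidence to reproduce the white-box value of every smooth loss, however miscalibrated the model is. At $m=0$ the optimal error has order $(\log n)^{3/2}/n$.

The results are asymptotic and worst-case. They assume independent samples and exact clustering, and they concern rules that do not pool information across questions. We report no experiments.

## 2 Related Work

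Agreement among samples is a standard confidence signal [2–4], and base models are often well calibrated in this semantic sense [5]. Wang et al. [1] analyze consistency and leading biases for their two rules, which are multinomial versions of the maximum and cross-validation estimators studied by van Hasselt [6]. They do not optimize over rules. Our criterion is the smooth calibration error of [7, 8].

*Estimation after selection* is the closest classical subject. The selected Gaussian mean has no unbiased estimator [9]. Its bias can be reduced [10], or removed with a second stage [11], and general theorems show that vanishing bias can force diverging variance [12, 13]. Shah and Li [14] quantify the cost of exact unbiasedness for best-of-$N$ evaluation. Nachum, Urbanke and Weinberger [15] show that $k$-fold cross-validation of binary majority has mean squared error of order $\sqrt k/n$ at a tie. Their calculation is the two-class counterpart of our large-$m$ upper bound. Our lower bounds cover all rules, biased or not, and our upper bounds cover all alphabet sizes. Another line of work pools questions to estimate population quantities [16, 17]. It does not produce a confidence for each answer.

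Two ideas are borrowed. Sinc kernels and the factor $\sqrt{\log n}$ are familiar from the estimation of very smooth densities [18, 19]. The lower bound in Theorem 5.3 uses Jensen's formula in the manner of Bode's sensitivity integral [20].

## 3 Preliminaries

**Samples and answers.** A question induces a distribution $p=(p_k)$ on semantic classes, labelled by positive integers. Its support is finite but has no known bound. Put $c^\star=\max_kp_k$. We observe $Z_1,\dots,Z_{n+m}$ drawn independently from $p$. Let $N_k$ count class $k$ among the first $n$ samples. Rank classes by count, with smaller labels winning ties. The winner $\hat z$ is the returned answer, and $\hat y$ is the runner-up.

**Models.** A model is a joint law of $(p,Y)$, where $Y(k)\in\{0,1\}$ says whether class $k$ is correct. Given $p$, the samples are independent of $Y$. Write $\hat a=Y(\hat z)$. The model's own miscalibration is
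$$\mathrm{Mis}=\mathbb E\sup_k\big|\Pr(Y(k)=1\mid p)-p_k\big| .$$
The model is *calibrated* if $\mathrm{Mis}=0$. In that case its accuracy given $p$ is $V_n(p)=\mathbb E_p\,p_{\hat z}$.

**Confidence rules.** A rule $\hat c$ is any possibly randomized function of the samples with values in $[0,1]$. The rules of [1] are $\hat c_1=N_{\hat z}/n$ and $\hat c_2$, the frequency of $\hat z$ among the last $m$ samples. A bar denotes the average of a statistic over all orderings of the $n+m$ samples. Thus $\bar c_2$ averages $\hat c_2$ over all splits. The returned answer remains $\hat z$.

**Calibration error due to sampling.** The smooth calibration error is
$$\mathrm{smCE}(\hat c,\hat a)=\sup_w\mathbb E[(\hat a-\hat c)w(\hat c)],$$
where $w:[0,1]\to[-1,1]$ ranges over 1-Lipschitz functions. Define
$$\mathcal E(\hat c)=\sup_{\text{models}}\{\mathrm{smCE}(\hat c,\hat a)-\mathrm{Mis}\}.$$
By Lemma A.1, this is also the largest error charged to a calibrated model.

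**Distance from white-box evaluation.** An evaluator who knew $p$ would report $p_{\hat z}$. Define
$$\mathcal D(\hat c)=\sup_{\text{models}}\ \sup_\ell\big|\mathbb E\,\ell(\hat a,\hat c)-\mathbb E\,\ell(\hat a,p_{\hat z})\big| .$$
Here $\ell(0,\cdot)$ and $\ell(1,\cdot)$ range over $C^2$ functions whose first two derivatives are bounded by 1 in absolute value. Up to scaling, these include the Brier loss and every residual $(a-c)w(c)$ with $w\in C^2[0,1]$.

## 4 A Tie-Smoothing Framework for Confidence

### 4.1 The winner's curse as a tie probability

Call the winner *fragile* if deleting one of its votes changes the answer. Put $F_0=\hat c_1\mathbf 1\{\text{fragile}\}$. Let $G=\mathbb E_p[\hat c_1-p_{\hat z}]$, which is the expected gap between the two scores of [1].

**Lemma 4.1 (Tie identity).** *For $n\ge2$ and every $p$ and $k$,*
$$\mathbb E_p[(\hat c_1-p_k)\mathbf 1\{\hat z=k\}]=\mathbb E_p\big[F_0\big((1-p_k)\mathbf 1\{\hat z=k\}+p_k\mathbf 1\{\hat y=k\}\big)\big].\tag{1}$$
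*Moreover, $\mathbb E_pF_0\le Cn^{-1/2}$ and $|G-\mathbb E_pF_0|\le C/n$ for an absolute constant $C$.*

The leave-one-out score $\hat c_1-F_0$ is therefore almost unbiased. However, it drops to zero on fragile samples, so its variance can have order $n^{-1/2}$. We spread this correction over nearby vote counts.

For distinct $i,j$, write $s=N_i+N_j$ and $h_s=\lceil s/2\rceil/n$. Form the *balanced* count vector $N^{ij}$ by giving $\lfloor s/2\rfloor$ votes to the smaller of the two labels and $\lceil s/2\rceil$ to the larger. Set $d_{ij}=N_i-N^{ij}_i$. Let $A_{ij}$ be the event that $i$ and $j$ take the top two places in $N^{ij}$.

The winner is fragile exactly when the top two classes are balanced. Hence
$$F_0=\sum_{i<j}h_s\mathbf 1_{A_{ij}}\mathbf 1\{d_{ij}=0\}.\tag{2}$$
On $A_{ij}$ the winner is $i$ or $j$, and it is $i$ if $d_{ij}\ge1$. The event $A_{ij}$ depends only on $s$ and the other counts. Given these, $N_i$ is binomial. Each term of (2) can thus be smoothed in one dimension, however many classes compete.

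### 4.2 Two-sided rule

Fix $\delta\in(0,1/10)$. For $s\le\sqrt n$, let $\kappa_s(d)=\mathbf 1\{d=0\}$. For $s>\sqrt n$, put $\Lambda_s=(n/s)^\delta$ and
$$\kappa_s(d)=\frac{\sin(\omega_sd)}{\pi d}\,e^{-\beta_s^2d^2/2},\qquad \omega_s=2(1+2\delta)\Lambda_s\sqrt{\frac{\log n}{s}},\qquad\beta_s=\frac{\delta\Lambda_s}{2\sqrt s},$$
with $\kappa_s(0)=\omega_s/\pi$. Summing over observed classes, define
$$F=\sum_{i<j}h_s\mathbf 1_{A_{ij}}\kappa_s(d_{ij}),\qquad \hat c_\delta=[\hat c_1-F]_0^1,$$
where $[\cdot]_0^1$ clips to $[0,1]$. Only pairs containing the winner contribute. When $m>0$ we use the average $\bar c_\delta$.

### 4.3 One-sided rule

To correct (1) for each class separately, the correction for a class must be applied only when that class wins. This requires a one-sided kernel.

For $s\le\sqrt n$, again let $\kappa_s^+(d)=\mathbf 1\{d=0\}$. Otherwise put $s'=2^{\lceil\log_2s\rceil}$, $D=\lceil4\log n\rceil$ and $\tau=20(n/s')^{1/20}\sqrt{D/s'}$. Define $\kappa_s^+$, supported on $d\ge1$, by
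$$\sum_{d\ge1}\kappa_s^+(d)z^d=1-\Big(\frac{1-z}{1-(1-\tau)z}\Big)^{D}.$$
Let $\gamma_{ij}=1-h_s$ if $i$ outranks $j$ in $N^{ij}$, and $\gamma_{ij}=h_s$ otherwise. Summing over observed classes, set
$$F^+=\sum_{j\ne\hat z}\gamma_{\hat zj}\,h_s\mathbf 1_{A_{\hat zj}}\kappa_s^+(d_{\hat zj}),\qquad\hat c_+=[\hat c_1-F^+]_0^1 .$$

## 5 Theoretical Analysis

Proofs appear in Appendix A. The baselines, derived in Appendix A.1, are $\mathcal E(\hat c_1)\asymp\mathcal D(\hat c_1)\asymp n^{-1/2}$ and $\mathcal E(\hat c_2)=1/(4m)$.

### 5.1 Minimax Calibration Error

Write
$$I_{n,m}=\int_0^{\sqrt{\log n}}e^{-m\xi^2/n}\,d\xi,\qquad\Gamma_{n,m}=\frac{I_{n,m}}{\sqrt2\,\pi^{3/2}\,n}.$$

**Theorem 5.1 (Exact minimax error).** *Let $n\to\infty$ and $0\le m=o(n)$. Then*
$$\inf_{\hat c}\mathcal E(\hat c)=(1+o(1))\,\Gamma_{n,m}.$$
*The lower bound already holds for calibrated models with two classes. For any number of classes:*

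1. *If $m=O(n/\log n)$, then $\mathcal E(\bar c_\delta)\le\big((1+2\delta)(2\pi)^\delta+o(1)\big)\Gamma_{n,m}$.*
2. *If $m\log n/n\to\infty$, then $\mathcal E(\bar c_2)=(1+o(1))\Gamma_{n,m}$.*

**Regime structure.** The transition occurs at $m\asymp n/\log n$.

| Held-out size | Asymptotic minimax error | Attained by |
|---|---|---|
| $m=o(n/\log n)$ | $\sqrt{\log n}\,/(\sqrt2\,\pi^{3/2}n)$ | $\hat c_\delta$ as $\delta\to0$, ignoring the held-out block |
| $m\asymp n/\log n$ | $\Gamma_{n,m}$ | $\bar c_\delta$ as $\delta\to0$ |
| $n/\log n\ll m\ll n$ | $1/(2\sqrt2\,\pi\sqrt{nm})$ | $\mathrm{Sem}_2$ averaged over splits |

Informally, cutting off the tie indicator at standardized frequency $\xi$ leaves bias about $n^{-1/2}e^{-\xi^2/2}$ and creates variance of order $\xi/n$. The bias becomes negligible at $\xi=\sqrt{\log n}$. Averaging over splits multiplies the variance at frequency $\xi$ by $e^{-m\xi^2/n}$.

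One might hope to do better by randomizing the answer near ties. This cannot help unless accuracy is sacrificed.

**Theorem 5.2 (Arbitrary answer rules).** *Consider any possibly randomized procedure that uses $n$ samples and returns a sampled class $\tilde z$ with a confidence $\hat c$. Suppose that $\mathbb E_p\,p_{\tilde z}\ge V_n(p)-(\log n)^2/n$ for every two-class $p$. Then, as $n\to\infty$, its worst smooth calibration error over calibrated two-class models is at least $(1-o(1))\Gamma_{n,0}$.*

### 5.2 Replacing White-Box Probabilities

For a miscalibrated model, positive bias on correct answers and negative bias on wrong answers need not cancel in a loss. Controlling $\mathcal D$ requires an approximate form of the conditional unbiasedness that motivates $\mathrm{Sem}_2$. Without held-out samples, this costs one further factor of $\log n$.

**Theorem 5.3 (All models and all smooth losses).** *Let $m=0$. There are absolute constants $c_0,C>0$ such that, for all large $n$,*
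$$c_0\frac{(\log n)^{3/2}}n\le\inf_{\hat c}\mathcal D(\hat c)\le\mathcal D(\hat c_+)\le C\frac{(\log n)^{3/2}}n .$$

**Binned ECE.** The upper bound of Theorem 5.1 also applies to the binned ECE of [1], provided the grid is shifted uniformly at random. With bin width $1/L$, the ECE of any rule, averaged over the shift, is at most $\mathrm{Mis}+O(L(\mathcal E(\hat c)+1/n))$; see Appendix A.1. We make no such claim for fixed bin edges.

## 6 Conclusion

With independent samples and exact clustering, the $n^{-1/2}$ smooth calibration error of self-consistency can be removed while every sample still votes. What remains has order $\sqrt{\log n}/n$, or $(\log n)^{3/2}/n$ if the score must reproduce all smooth white-box losses. Held-out samples begin to improve the first quantity only when there are order $n/\log n$ of them. Our kernels were chosen for the asymptotic analysis, and tuning them for budgets of a few dozen generations remains open.

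## References

1. Z. Wang, J. Xiao, R. Jin, S. Yang, B. Hou, L. Shen. A semantic-sampling framework for evaluating calibration in open-ended question answering. arXiv:2605.08432, 2026.
2. X. Wang et al. Self-consistency improves chain of thought reasoning in language models. *ICLR*, 2023.
3. L. Kuhn, Y. Gal, S. Farquhar. Semantic uncertainty. *ICLR*, 2023.
4. Q. Lyu et al. Calibrating large language models with sample consistency. *AAAI*, 2025.
5. P. Nakkiran et al. Trained on tokens, calibrated on concepts. arXiv:2511.04869, 2025.
6. H. van Hasselt. Estimating the maximum expected value. arXiv:1302.7175, 2013.
7. S. Kakade, D. Foster. Deterministic calibration and Nash equilibrium. *J. Comput. Syst. Sci.*, 2008.
8. J. Błasiok, P. Gopalan, L. Hu, P. Nakkiran. A unifying theory of distance from calibration. *STOC*, 2023.
9. J. Putter, D. Rubinstein. On estimating the mean of a selected population. Technical report, University of Wisconsin, 1968.
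10. J. Venter. Estimation of the mean of the selected population. *Commun. Statist. Theory Methods*, 1988.
11. A. Cohen, H. Sackrowitz. Two stage conditionally unbiased estimators of the selected mean. *Statist. Probab. Lett.*, 1989.
12. H. Doss, J. Sethuraman. The price of bias reduction when there is no unbiased estimate. *Ann. Statist.*, 1989.
13. K. Hirano, J. Porter. Impossibility results for nondifferentiable functionals. *Econometrica*, 2012.
14. S. Shah, Y. Li. Holdout best-of-N: unbiased evaluation and its cost. arXiv:2610.08719, 2026.
15. I. Nachum, R. Urbanke, T. Weinberger. The structure of cross-validation error, arXiv:2511.03554, 2025; Minimax limits of k-fold cross-validation via majority, arXiv:2605.25859, 2026.
16. R. K. Vinayak, W. Kong, G. Valiant, S. Kakade. Maximum likelihood estimation for learning populations of parameters. *ICML*, 2019.
17. W. Lin, R. He, P. Liang, J. Chen. Estimating majority-vote accuracy and other threshold metrics from few answers. arXiv:2612.48663, 2026.
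18. K. Davis. Mean square error properties of density estimates. *Ann. Statist.*, 1975.
19. A. K. H. Kim. Minimax bounds for estimation of normal mixtures. *Bernoulli*, 2014.
20. H. Bode. *Network Analysis and Feedback Amplifier Design*. Van Nostrand, 1945.
21. W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, 1948.

## A Proofs

Throughout, $n$ is large. The positive constants $C,c_0$ may change between lines and may depend on $\delta$. Unless stated otherwise, they do not depend on $p$.

### A.1 Reduction to bias and variance

Let $\hat p=N/n$. Comparing the empirical winner with a true mode gives
$$|\hat c_1-c^\star|\le\|\hat p-p\|_2,\qquad0\le c^\star-p_{\hat z}\le\sqrt2\,\|\hat p-p\|_2,\qquad\mathbb E\|\hat p-p\|_2^2\le1/n.\tag{3}$$
For a rule $\hat c$ and fixed $p$, put
$$b_k=\mathbb E[(\hat c-p_k)\mathbf 1\{\hat z=k\}],\qquad b=\sum_kb_k,\qquad v=\mathbb E(\hat c-c^\star)^2 .$$

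**Lemma A.1.** *The supremum defining $\mathcal E$ is unchanged when restricted to calibrated models, and*
$$\mathcal E\le\sup_p\big(|b|+v+\sqrt{2v/n}\big),\qquad\mathcal D\le\sup_p\Big(\sum_k|b_k|+v+2/n\Big).\tag{4}$$
*Conversely, for every $p$,*
$$|b|\le\mathcal E,\qquad v\le2\mathcal E+\mathbb E(c^\star-p_{\hat z})^2,\qquad v\le\mathcal E\ \text{ if }p=(\tfrac12,\tfrac12).\tag{5}$$
*For two classes, $|b_1|\le\mathcal D$ and $\mathbb E(\hat c-p_{\hat z})^2\le2\mathcal D$.*

*Proof.* Conditioning on $p$ and the samples shows that $|\mathbb E[(\hat a-p_{\hat z})w(\hat c)]|\le\mathrm{Mis}$. Hence
$$\mathcal E\le\sup_{p,w}\mathbb E_p[(p_{\hat z}-\hat c)w(\hat c)].$$
Models with a fixed $p$ and a correct class drawn from $p$ are calibrated and give equality.

For the first bound in (4), write $w(\hat c)=w(c^\star)+(w(\hat c)-w(c^\star))$ and use Cauchy–Schwarz and (3). For the second, condition on $(p,Y)$ and expand $\ell(Y(k),\cdot)$ around $p_k$ on $\{\hat z=k\}$.

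The witnesses $w=\pm1$ and $w(c)=c^\star-c$ give (5). This argument works for any answer rule that returns a sampled class. For the last claim, let class 1 always be correct and class 2 always wrong. Use $\ell(a,c)=ac$, and then $\ell(a,c)=\frac12(c-ap_1-(1-a)p_2)^2$. ∎

**Baselines.** We have $\mathbb E|\hat c_1-p_{\hat z}|\le n^{-1/2}$, while $b\sim(2\pi n)^{-1/2}$ at $p=(\frac12,\frac12)$. This gives both claims for $\hat c_1$. Conditional unbiasedness of $\hat c_2$ lets us subtract $w(p_{\hat z})$ from the witness. Therefore $\mathcal E(\hat c_2)\le\sup_p\mathbb E(\hat c_2-p_{\hat z})^2=1/(4m)$, with equality by (5).

**Shifted bins.** A random grid separates $\hat c$ from $c^\star$ with probability at most $L|\hat c-c^\star|$. Replace $\hat a$ by $p_{\hat z}$, condition on $p$, and replace the bin of $\hat c$ by that of $c^\star$. The average ECE is then at most $\mathrm{Mis}+\sup_p\{|b|+2L(v+\sqrt{2v/n})\}$. Now use (3) and (5).

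**A high-probability event.** Put $K=1/c^\star$ and $\sigma^2=nc^\star$. Call a class *heavy* if $p_k\ge c^\star/2$. The set $\mathcal H$ of heavy classes has at most $2K$ members. Call $p$ *diffuse* if $\sigma^2<\sqrt n/4$. Define
$$\mathcal G=\begin{cases}\{N_k\le\sqrt n/2\text{ for all }k\},&p\text{ diffuse},\\ \{|N_k-np_k|\le\sigma^2/100\text{ for all }k\},&\text{otherwise}.\end{cases}$$
Then $\Pr(\mathcal G^c)\le n^{-10}$. To see this, merge the classes with $np_k\le\sqrt n/1600$ into $O(\sqrt n)$ groups of expected count at most $\sqrt n/800$. Apply Bernstein's inequality to these groups and to the $O(\sqrt n)$ remaining classes.

If $p$ is not diffuse, the following hold on $\mathcal G$:

- The winner is heavy and every heavy class is observed.
- Each non-heavy class trails the winner by at least $0.4\sigma^2$ votes.
- Each heavy pair, and each pair containing the winner, has $s\in[\sigma^2/2,3\sigma^2]$.

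For a heavy pair, given $s$ and the other counts, $N_i\sim\mathrm{Bin}(s,\theta)$ with $\theta=p_i/(p_i+p_j)\in[\frac13,\frac23]$.

### A.2 Proof of Lemma 4.1

Let $z'$ be the winner of the first $n-1$ votes. Given the counts $N$, the last vote equals $\hat z$ with probability $\hat c_1$. The event $\{Z_n=z'=k\}$ occurs exactly when $Z_n=\hat z=k$ and the winner is not fragile. Thus
$$p_k\Pr(z'=k)=\mathbb E[(\hat c_1-F_0)\mathbf 1\{\hat z=k\}].\tag{6}$$
Also, $z'\ne\hat z$ exactly when $Z_n=\hat z$ and the winner is fragile, and then $z'=\hat y$. Hence
$$\Pr(\hat z=k)-\Pr(z'=k)=\mathbb E[F_0(\mathbf 1\{\hat z=k\}-\mathbf 1\{\hat y=k\})].$$
These two identities give (1). Summing (6) gives $\mathbb EF_0=\mathbb E\hat c_1-V_{n-1}\le Cn^{-1/2}$ by (3).

Summing (1) gives $G-\mathbb EF_0=\mathbb E[F_0(p_{\hat y}-p_{\hat z})]$. Pairs with $|p_i-p_j|\le n^{-1/2}$ contribute at most $C/n$. If other pairs exist, $p$ is not diffuse, and on $\mathcal G$ only heavy pairs contribute. For $s\asymp\sigma^2$,
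$$\Pr(d_{ij}=0\mid s)\le Cs^{-1/2}(4\theta(1-\theta))^{s/2}.$$
A heavy pair with $\Delta=|p_i-p_j|>n^{-1/2}$ therefore contributes at most
$$C\Delta\frac\sigma n\,e^{-c_0Kn\Delta^2}\le\frac Cn\,e^{-c_0K/2}.$$
There are at most $2K^2$ such pairs, so their total is at most $C/n$. ∎

### A.3 Simultaneous near ties

The next lemma makes the upper bounds independent of the alphabet. Put $\lambda=\log(2K)$.

**Lemma A.2.** *Suppose $p$ is not diffuse. For $r\in\{1,2,3\}$ and integers $a_1,\dots,a_r\ge0$,*
$$\sum_{\substack{i,j_1,\dots,j_r\in\mathcal H\\ \text{distinct}}}\Pr(\hat z=i,\ N_{j_l}=N_i-a_l\text{ for all }l)\le C\prod_{l=1}^r\frac\lambda\sigma\,e^{14\lambda a_l/\sigma}.$$

*Proof.* If $c^\star\ge1/16$, there are boundedly many terms. Given the total $T$ of the $r+1$ classes, the event determines their counts. Its conditional probability is at most $C(1+T)^{-r/2}$, which has expectation at most $Cn^{-r/2}$.

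Now let $c^\star<1/16$. Partition $\mathcal H$ into at most 17 groups of mass at most $1/8$. Every tuple lies in a union $B$ of at most four groups, so it suffices to treat one such $B$. Let $X_k$, $k\in B$, be independent Poisson variables with means $np_k$. The ratio of the mass function of $(N_k)_{k\in B}$ to that of $(X_k)_{k\in B}$ is
$$\frac{\Pr\big(\mathrm{Poi}(n(1-p(B)))=n-\sum_kx_k\big)}{\Pr(\mathrm{Poi}(n)=n)}\le C,$$
since $p(B)\le1/2$.

We claim that the mass function $f_j$ of $X_j$ satisfies, for all integers $x$ and $a\ge0$,
$$f_j(x-a)\le\frac{C\lambda}\sigma\,e^{14\lambda a/\sigma}\big(\Pr(X_j>x)+K^{-1}\big).\tag{7}$$
Here $np_j\in[\sigma^2/2,\sigma^2]$ and $3\le\lambda=o(\sigma)$. There are three cases.

- If $a\ge\sigma$, use $f_j\le C/\sigma$.
- If $x-a\ge np_j+4\lambda\sigma$, monotonicity and Bernstein's inequality give $f_j(x-a)\le\sigma^{-1}\Pr(X_j\ge np_j+3\lambda\sigma)\le1/(\sigma K)$.
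- Otherwise, $f_j(y)/f_j(y+1)=(y+1)/(np_j)\le e^{14\lambda/\sigma}$ for $0\le y\le x+\sigma/\lambda$. Each of the $\lfloor\sigma/\lambda\rfloor$ values following $f_j(x)$ is then at least $e^{-14-14\lambda a/\sigma}f_j(x-a)$. Summing them gives (7).

For $J=(j_1,\dots,j_r)$, let $M_J$ be the largest Poisson count in $B\setminus J$. The events $\{\hat z=i\}$ are disjoint, so the sum over $i$ is at most $C\,\mathbb E\prod_lf_{j_l}(M_J-a_l)$. Apply (7), expand the product, and sum over $J$. Apart from the desired prefactor, a subset $S\subseteq\{1,\dots,r\}$ contributes
$$K^{-(r-|S|)}\sum_J\Pr(X_{j_l}>M_J\text{ for all }l\in S).$$
Fix the indices outside $S$, in at most $(2K)^{r-|S|}$ ways. The indices in $S$ must then be the $|S|$ strictly largest among the remaining classes. Their probabilities sum to at most $|S|!$. Each contribution is therefore bounded by a constant. ∎

### A.4 The two corrections

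**Proposition A.3.** *Uniformly in $p$:*

1. *For both rules, the change $X$ caused by clipping satisfies $\mathbb E|X|+\mathbb EX^2\le C/n$.*
2. *$\mathbb EF^2\le C(1+\sqrt{c^\star\log n})/n$ and $\mathbb E(F^+)^2\le C(\log n)^{3/2}/n$.*
3. *The rule $\hat c_\delta$ has $|b|\le C/n$. The rule $\hat c_+$ has $\sum_k|b_k|\le C\sqrt{\log n}/n$.*

*Proof.* **Accuracy of the kernels.** Let $s>\sqrt n$ and $\theta\in[\frac13,\frac23]$. Let $d$ be $\mathrm{Bin}(s,\theta)$ minus $\lfloor s/2\rfloor$ or $\lceil s/2\rceil$. We show that
$$|\mathbb E\kappa_s(d)-\Pr(d=0)|\le\frac{C(s/n)^2}{\sqrt{ns}},\qquad|\mathbb E\kappa_s^+(d)-\Pr(d=0)|\le Cn^{-4}.\tag{8}$$
The characteristic function $\phi$ of $d$ satisfies $|\phi(u)|\le\exp(-2s\theta(1-\theta)\sin^2(u/2))$. For a kernel with Fourier series $\hat\kappa$, the error is at most $(2\pi)^{-1}\int_{-\pi}^\pi|1-\hat\kappa||\phi|$.

For the two-sided kernel, with $\xi$ standard normal,
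$$\hat\kappa_s(u)=\Pr\big(u+\beta_s\xi\in[-\omega_s,\omega_s]+2\pi\mathbb Z\big).\tag{9}$$
So $0\le\hat\kappa_s\le1$, and $1-\hat\kappa_s(u)\le2n^{-8}$ for $|u|\le2(1+\delta)\Lambda_s\sqrt{\log n/s}$.

If $|2\theta-1|>\delta/2$, then $\mathbb E|\kappa_s(d)|$ and $\Pr(d=0)$ are both $O(e^{-c_0s})$. Otherwise $|\phi(u)|\le\exp(-su^2/(8(1+\delta)^2))$ for $|u|\le\delta$, and $|\phi(u)|\le e^{-c_0s}$ elsewhere. The error is then at most $Cn^{-8}+Cs^{-1/2}n^{-\Lambda_s^2/2}$. Since $\Lambda_s^2\ge1+2\delta\log(n/s)$, the first bound in (8) follows once $\delta\log n\ge2$.

For the one-sided kernel, put $\rho=1-\tau$ and $B(z)=(1-z)/(1-\rho z)$. On the unit circle, $|1-\rho z|^2=\tau^2+\rho|1-z|^2$. Thus $|B(e^{iu})|\le\min(\rho^{-1/2},|u|/\tau)$. Also $\rho^{-D/2}\le2$, because $D\tau\to0$. For $|u|\le\tau/e$ we have $|B|^D\le e^{-D}$. For $\tau/e<|u|\le\pi$, the choice of $\tau$ gives $|\phi(u)|\le e^{-D}$. This proves the second bound.

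**Size of the kernels.** On $|z|=\rho^{-1/2}$ we have $|B(z)|=\rho^{-1/2}$ and $|1-B(z)|\le C\tau/|\arg z|$. Hence $|1-B^D|\le C\min(1,D\tau/|\arg z|)$ there. Parseval's identity gives
$$\sum_d\kappa_s^+(d)^2e^{\tau d}\le CD\tau.\tag{10}$$
In particular, both smoothed kernels are uniformly $o(1)$.

For non-diffuse $p$, let $\psi(a)$ be the largest absolute value of the relevant kernel over $s\in[\sigma^2/2,3\sigma^2]\cap(\sqrt n,n]$ and $\big|2|d|-a\big|\le1$. Set $\psi=0$ if this range is empty. Write $W_r=\sum_{a\ge0}\psi(a)^re^{14\lambda a/\sigma}$.

In the two-sided case,
$$\psi(a)\le C\min\big(K^\delta\sqrt{\log n}/\sigma,\ 1/a\big)\,e^{-c_0K^{2\delta}a^2/\sigma^2}.$$
The Gaussian factor absorbs the weight because $\lambda\le CK^\delta$. In the one-sided case, only boundedly many values of $s'$ occur, and $\lambda/\sigma=o(\tau)$. We can then use (10) and Cauchy–Schwarz. The results are
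$$\begin{aligned}&\text{two-sided:}&&W_1\le C\log\log n,&&\sigma W_2\le CK^\delta\sqrt{\log n};\\&\text{one-sided:}&&W_1\le C\sqrt{\log n},&&\sigma W_2\le CK^{1/20}(\log n)^{3/2}.\end{aligned}\tag{11}$$
In both cases $\psi(a)\le e^{-c_0\sigma}$ for $a\ge0.4\sigma^2$.

**Second moments.** Let $\tilde F$ denote either correction. Always $|\tilde F|\le n$, so $\mathcal G^c$ is negligible.

Suppose a term with $s\le\sqrt n$ is nonzero. It belongs to the top two classes, so every pair has $s\le\sqrt n$ and no other term is nonzero. Then $0\le\tilde F\le\hat c_1\le n^{-1/2}$, and no clipping occurs. This settles parts 1 and 2 for diffuse $p$.

In the remaining cases, on $\mathcal G$,
$$|\tilde F|\le\hat c_1(\Sigma+n^{-10}),\qquad\Sigma=\mathbf 1\{\hat z\in\mathcal H\}\sum_{j\in\mathcal H\setminus\{\hat z\}}\psi(N_{\hat z}-N_j).$$
Lemma A.2 with $r=1,2$ gives $\mathbb E\Sigma^2\le C(\lambda W_2/\sigma+\lambda^2W_1^2/\sigma^2)$. Since $\hat c_1\le2c^\star$ on $\mathcal G$,
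$$\mathbb E\tilde F^2\le\frac Cn+\frac C{Kn}\big(\lambda\sigma W_2+\lambda^2W_1^2\big).$$
Part 2 follows from (11).

**Clipping.** Work on $\mathcal G$. If $\Sigma=0$, then $|X|\le n^{-10}$. If $0<\Sigma\le1/4$, there are two heavy classes, so $\hat c_1\le0.68$ and $X=0$.

Suppose $\Sigma>1/4$, and put $\epsilon=\max\psi=o(1)$. The sum of products over ordered triples of distinct terms of $\Sigma$ is at least $\Sigma(\Sigma-\epsilon)(\Sigma-2\epsilon)\ge c_0\Sigma$. Since $|X|\le|\tilde F|$, Lemma A.2 with $r=3$ gives
$$\mathbb E|X|\le\frac{Cc^\star\lambda^3W_1^3}{\sigma^3}+Cn^{-9}=\frac{C\lambda^3W_1^3}{n\sigma}+Cn^{-9}=o(1/n).$$
On $\mathcal G$ we also have $|X|\le Cc^\star K\epsilon+n^{-10}\le1$. This proves part 1.

**Bias.** By (2), $F-F_0$ involves only pairs with $s>\sqrt n$. On $\mathcal G$ there are no such pairs if $p$ is diffuse. Otherwise, pairs with a non-heavy member contribute at most $ne^{-c_0\sigma}$ in total on $\mathcal G$. Up to $O(n^{-8})$ in expectation, we may therefore sum over all heavy pairs, observed or not, without restricting to $\mathcal G$.

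For each heavy pair, condition on $s$ and the other counts, and apply (8). As $s\le3n/K$ except with probability $n^{-10}$,
$$|\mathbb E(F-F_0)|\le CK^2\cdot K^{-5/2}/n+Cn^{-8}\le C/n .$$
Lemma 4.1 and part 1 now give the claim for $\hat c_\delta$.

For $\hat c_+$, replace $p_k$ by $\hat c_1$ on the right of (1). The total error over $k$ is at most
$$\mathbb E[F_0(2\|\hat p-p\|_\infty+1/n)]\le C\sqrt{\log n}/n,$$
by Lemma 4.1, (3) and the bounded-differences inequality. After this replacement, the right side of (1) is $\mathbb ET_k$, where $T_k=\sum_{j\neq k}\gamma_{kj}h_s\mathbf 1_{A_{kj}}\mathbf 1\{d_{kj}=0\}$.

Since $A_{kj}\cap\{d_{kj}\ge1\}$ forces $\hat z=k$,
$$F^+\mathbf 1\{\hat z=k\}-T_k=\sum_{j:\,s>\sqrt n}\gamma_{kj}h_s\mathbf 1_{A_{kj}}\big(\kappa_s^+(d_{kj})-\mathbf 1\{d_{kj}=0\}\big)-\hat c_1F_0\mathbf 1\{\hat y=k,\ N_{\hat z}+N_{\hat y}\le\sqrt n\}.$$
The last terms have total expectation at most $n^{-1/2}\mathbb EF_0\le C/n$. The first sum reduces to heavy pairs as before. By (8), its absolute expectations sum over $k$ to $O(n^{-3})$. Part 1 completes the proof. ∎

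Together with (3) and (4), Proposition A.3 proves the upper bound in Theorem 5.3.

### A.5 Upper bound in Theorem 5.1

Put $R=\min(\sqrt{\log n},\sqrt{n/m})$, with $n/0=\infty$. Then $R\to\infty$ and $I_{n,m}\asymp R$. Passing to subsequences, assume $m\log n/n\to\alpha\in[0,\infty]$.

If $\alpha<\infty$, use $\bar c_\delta$. Averaging preserves the mean and contracts $L^2$, so Proposition A.3 gives
$$|b|\le C/n,\qquad\sqrt v\le\|\bar F\|_2+Cn^{-1/2}.$$

If $\alpha=\infty$, use $\bar c_2$, which has $b=0$. The argument for (6) shows that $\bar c_2$ equals $\overline{\hat c_1-F_0}$ with $(n,m)$ replaced by $(n+1,m-1)$. This shift does not affect the asymptotics. In this case we therefore take $F=F_0$ and $\kappa_s(d)=\mathbf 1\{d=0\}$ below.

By (4), it remains to bound $\mathbb E\bar F^2$ along an arbitrary sequence of distributions $p$. We may assume that $c^\star\to t\in[0,1]$.

**The case $t=0$.** If $\alpha<\infty$, Proposition A.3 gives $\mathbb E\bar F^2\le\mathbb EF^2=o(R/n)$.

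Let $\alpha=\infty$, and let $P$ be the empirical distribution of all $n+m$ samples. The bounds (3) also hold for subsamples drawn without replacement from $P$. Moreover, $\overline{\hat c_1-F_0}$ is an average of frequencies on held-out blocks of size $m+1$. Both it and $\bar c_1$ are therefore within $C/\sqrt m$ of $\max_kP_k$. Hence $0\le\bar F_0\le C/\sqrt m$.

Binomial fourth moments give $G\le\mathbb E\|\hat p-p\|_4\le n^{-1/2}(3c^\star+1/n)^{1/4}$. By Lemma 4.1,
$$\mathbb E\bar F_0^2\le Cm^{-1/2}\,\mathbb EF_0=o(R/n).$$

**The case $t>0$: reduction to one pair.** Constants may now depend on $t$ and $\alpha$. Up to a negligible $L^2$ error, $F$ is the sum, over boundedly many heavy pairs, of
$$f_{ij}=h_s\mathbf 1_{A_{ij}}\kappa_s(d_{ij})\,\mathbf 1\{|s-n(p_i+p_j)|\le n^{2/3}\}.$$

Put $\varrho=n/(n+m)$. In the Hoeffding decomposition [21] of a symmetric function $f$ of $n$ samples, averaging multiplies the squared norm of level $l$ by $\binom nl/\binom{n+m}l\le\varrho^l$. Therefore
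$$\mathbb E\bar f^2\le\mathbb E[f(Z)f(Z')],$$
where $Z'$ keeps each vote independently with probability $\varrho$ and otherwise redraws it from $p$. We apply this to $f=\sum f_{ij}$.

For two different heavy pairs and any integers $a,a'$,
$$\Pr(N_i-N_j=a,\ N'_k-N'_l=a')\le C/n.$$
To verify this, condition on the redrawn positions and their old and new values. At least $n/2$ votes remain, except with exponentially small probability. For disjoint pairs, condition on the two pair totals and use two binomial point-mass bounds. For overlapping pairs, condition on the triple total and use the trinomial bound.

The cross terms are thus $O((\log\log n)^2/n)$ if $\alpha<\infty$, by (11), and $O(1/n)$ if $\alpha=\infty$. Both are $o(R/n)$.

For a diagonal term, let $\mathsf E$ denote expectation over one vote. Let $\mathsf E_{ij}$ denote conditional expectation given that vote with classes $i,j$ merged. These projections satisfy $\mathsf E\preceq\mathsf E_{ij}$, so
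$$(\varrho\,\mathrm{Id}+(1-\varrho)\mathsf E)^{\otimes n}\preceq(\varrho\,\mathrm{Id}+(1-\varrho)\mathsf E_{ij})^{\otimes n}.$$
It follows that
$$\mathbb E[f_{ij}(Z)f_{ij}(Z')]\le\mathbb E\big[h_s^2\mathbf 1_{A_{ij}}S_s\,\mathbf 1\{|s-n(p_i+p_j)|\le n^{2/3}\}\big].$$
Here $S_s=\mathbb E[\kappa_s(d)\kappa_s(d')]$. The variables $d,d'$ are counts of $s$ Bernoulli$(\theta)$ votes, minus $\lfloor s/2\rfloor$, before and after each vote is redrawn with probability $1-\varrho$.

**The one-pair integral.** Put $\Omega_s=(1+2\delta)\Lambda_s\sqrt{\log n}$ if $\alpha<\infty$, and $\Omega_s=\infty$ otherwise. We claim that, uniformly for $s\in[tn/2,n]$ and $\theta\in[\frac13,\frac23]$,
$$S_s=\frac{2\Pr(d=0)}{\pi\sqrt s}\int_0^{\Omega_s}e^{-m\xi^2/n}d\xi+o(R/n).\tag{12}$$
If $|\theta-\frac12|\ge n^{-1/4}$, both $S_s$ and $\Pr(d=0)$ are $O(e^{-c_0\sqrt n})$. So consider any sequence with $\theta\to\frac12$. Fourier inversion gives
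$$S_s=\frac1{4\pi^2}\iint_{[-\pi,\pi]^2}\hat\kappa_s(w-u)\hat\kappa_s(u)\,e^{-iw\lfloor s/2\rfloor}\chi(w,u)^s\,dw\,du,$$
where
$$\chi(w,u)=1-\theta+\theta e^{iw}+(1-\varrho)\theta(1-\theta)\big(e^{iu}-1+e^{iw}(e^{-iu}-1)\big).$$
This is a convex combination of $1,e^{iw},e^{iu},e^{i(w-u)}$. The first two weights have order 1, and the last two have order $m/n$. Hence $|\chi|^s\le e^{-c_0nw^2-c_0mu^2}$.

Substitute $w=2x/\sqrt s$ and $u=2Ry/\sqrt s$. Since $mR^2/n\le1$ and $mR/n\to0$, for fixed $x,y$ we have
$$\chi(w,u)^s=\chi(w,0)^s\,e^{-mR^2y^2/n}+o(1).$$
Pass to a subsequence on which $\Omega_s/R$ converges in $(0,\infty]$. Then
$$\hat\kappa_s(w-u)\hat\kappa_s(u)-\mathbf 1\{|y|\le\Omega_s/R\}\to0$$
almost everywhere, by (9) or because $\hat\kappa_s\equiv1$.

The integrand is dominated by $Ce^{-c_0(x^2+y^2)}$. The decay in $y$ comes from (9) when $\alpha<\infty$, and from $\chi$ when $\alpha=\infty$. Dominated convergence now factors the integral up to $o(1)$. The Jacobian is $4R/s$, the $x$-integral is $\pi\sqrt s\Pr(d=0)$, and the $y$-integral is $(2/R)\int_0^{\Omega_s}e^{-m\xi^2/n}d\xi$. This proves (12).

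**Summing over pairs.** On $A_{ij}\cap\{d_{ij}=0\}$ we have $h_s=\hat c_1$. Outside an event of probability $n^{-10}$, this gives $h_s=t+o(1)$ and $s=(2t+o(1))n$.

If $\alpha<\infty$, the integral in (12) is at most $(1+2\delta)\Lambda_sI_{n,m}$, since its integrand is nonincreasing. If $\alpha=\infty$, it is $(1+o(1))I_{n,m}$, and we read $\delta=0$ below. By (2) and Lemma 4.1,
$$\mathbb E\bar F^2\le(1+2\delta)(2t)^{-\delta}\,\frac{\sqrt{2t}\,I_{n,m}}{\pi\sqrt n}\,G+o(R/n).\tag{13}$$

Along a further subsequence, exactly $J$ of the ordered probabilities tend to $t$, and $Jt\le1$. The other classes win with exponentially small probability. Let $\mathsf m_J$ be the expected maximum of $J$ independent standard normals.

The limiting fluctuations of the $J$ leading classes have mean zero and the same pairwise differences as independent $N(0,t)$ variables. The central limit theorem and uniform integrability therefore give $\limsup\sqrt n\,G\le\sqrt t\,\mathsf m_J$.

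The range of $J\ge2$ numbers is at most the sum of their pairwise distances divided by $J-1$. Taking expectations gives $\mathsf m_J\le J/(2\sqrt\pi)$. Also $\mathsf m_J\le\sqrt J$, and both bounds hold for $J=1$. Substituting into (13),
$$\limsup\frac{\mathbb E\bar F^2}{\Gamma_{n,m}}\le(1+2\delta)(2t)^{-\delta}\min(1,2\sqrt{\pi t})\le(1+2\delta)(2\pi)^\delta .$$
This proves the upper bounds in both items. Letting $\delta\to0$ proves the minimax upper bound. ∎

### A.6 Analytic continuation of the bias

From now on, $p=(\frac{1+\mu}2,\frac{1-\mu}2)$. Encode the $T=n+m\le2n$ votes as $x_1,\dots,x_T\in\{\pm1\}$, with $+1$ for class 1. Let $\zeta\in\{\pm1\}$ encode $\hat z$, so that $p_{\hat z}=(1+\mu\zeta)/2$. Expectations $\mathbb E_\mu$ are polynomials in $\mu$ and extend to complex $\mu$. Put
$$\eta=(\log n)^3/n,\qquad y_0=\sqrt{\log n/T}.$$

**Lemma A.4.** *Let $H$ be either $1$ or $\mathbf 1\{\hat z=1\}$, and let $Q(\mu)=\mathbb E_\mu[(\hat c-\frac{1+\mu\zeta}2)H]$. Suppose that $|Q(\mu)|\le\eta$ and $\mathbb E_\mu(\hat c-p_{\hat z})^2\le\eta$ for all $\mu\in[-1,1]$. Then*
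$$|Q(\mu)|\le C\eta\,n^{|\mu|/y_0}\qquad\text{for all complex }|\mu|\le y_0 .$$

*Proof.* Consider $\mu=x+iy$ in the rectangle $|x|\le y_0\log n$, $0\le y\le y_0$. Under $\mathbb E_x$, the likelihood ratio $\prod_l(1+\mu x_l)/(1+xx_l)$ has squared $L^2$ norm
$$\Big(1+\frac{y^2}{1-x^2}\Big)^T\le2n .$$
Cauchy–Schwarz gives $|Q(\mu)|\le(\sqrt\eta+y_0)\sqrt{2n}\le Cn\eta$ throughout the rectangle.

Apply the maximum principle to $Q(\mu)\,e^{-\mu^2/y_0^2}\,n^{i\mu/y_0}$. Its modulus is at most $\eta$ on the bottom side and $C\eta$ on the top. On the vertical sides it is at most $Cn\eta\,e^{1-(\log n)^2}$. This proves the claim for $y\ge0$, and conjugation gives the rest. ∎

### A.7 Lower bound in Theorem 5.1 and proof of Theorem 5.2

**Lemma A.5.** *If $m=o(n)$ and the hypotheses of Lemma A.4 hold with $H=1$, then $\mathbb E_0(\hat c-\frac12)^2\ge(1-o(1))\Gamma_{n,m}$.*

*Proof.* Let $Q_j$ and $\nu_j$ be the coefficients of $\mu^j$ in $Q(\mu)$ and in $\frac\mu2\mathbb E_\mu\zeta$. Their sum is the inner product, under $\mathbb E_0$, of $\hat c-\frac12$ with the $j$th elementary symmetric polynomial in the votes. These polynomials are orthogonal, with squared norms $\binom Tj$. Bessel's inequality gives
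$$\mathbb E_0(\hat c-\tfrac12)^2\ge\sum_{j\le T}(\nu_j+Q_j)^2\Big/\binom Tj.\tag{14}$$

Fix $\epsilon\in(0,1)$ and put $J=(1-\epsilon)\log n$. For $1\le j\le J$, let $u=j/\log n$. Cauchy's estimate on the circle of radius $uy_0$ gives $|Q_j|\le C\eta\,e^j(uy_0)^{-j}$. By Stirling's formula,
$$|Q_j|\Big/\sqrt{\binom Tj}\le C\eta\,j^{1/4}\,n^{u\log(e/u)/2}.$$
The function $u\log(e/u)$ is bounded away from 1 on $(0,1-\epsilon]$. Hence
$$\sum_{1\le j\le J}Q_j^2\Big/\binom Tj=o(1/n).\tag{15}$$

Let $2r+1$ be the largest odd integer not exceeding $n$. The odd part of $\mathbb E_\mu\zeta$ is the expected majority sign of $2r+1$ votes. For even $n$, this holds because tie-breaking adds an even function of $\mu$, while deleting a uniformly random vote breaks ties fairly.

Counting pivotal votes shows that this odd part has derivative $B(1-\mu^2)^r$, where $B=(2r+1)\binom{2r}r4^{-r}\sim\sqrt{2n/\pi}$. Therefore
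$$\nu_{2l+2}=\frac{(-1)^lB}{2(2l+1)}\binom rl .$$
Uniformly for $0\le l\le\log n$,
$$\frac{\nu_{2l+2}^2}{\binom T{2l+2}}=\frac{1+o(1)}{2\pi n}\Big(\frac nT\Big)^{2l+2}\frac{2l+2}{2l+1}\binom{2l}l4^{-l}\ge\frac{1-o(1)}{2\pi^{3/2}n}\cdot\frac{e^{-2(l+1)m/n}}{\sqrt{l+1}}.$$
Sum over $2l+2\le J$, compare with an integral, and substitute $l+1=\xi^2/2$. Since $I_{n,m}\to\infty$,
$$\sum_{1\le j\le J}\frac{\nu_j^2}{\binom Tj}\ge\frac{1-o(1)}{\sqrt2\,\pi^{3/2}n}\int_{\sqrt2}^{\sqrt J}e^{-m\xi^2/n}d\xi\ge\big(\sqrt{1-\epsilon}-o(1)\big)\Gamma_{n,m}.$$
Combine this with (14) and (15) using the triangle inequality, and let $\epsilon\to0$. ∎

**Lower bound in Theorem 5.1.** Restrict $\mathcal E$ to calibrated two-class models. We may assume $\mathcal E\le\log n/n$, since otherwise there is nothing to prove. Then (3) and (5) verify the hypotheses of Lemma A.5. The last inequality in (5) gives $\mathcal E\ge(1-o(1))\Gamma_{n,m}$. ∎

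**Proof of Theorem 5.2.** Let $\mathcal E$ be the procedure's worst error, and again assume $\mathcal E\le\log n/n$. Let $\tilde\zeta$ encode $\tilde z$, and put $\tilde V(\mu)=\mathbb E_\mu p_{\tilde z}$. Then
$$\tilde V(\mu)+\tilde V(-\mu)=1+\frac\mu2\sum_x\mathbb E[\tilde\zeta\mid x]\,\big(\Pr\nolimits_\mu(x)-\Pr\nolimits_{-\mu}(x)\big).$$
Majority maximizes this expression term by term. Applying the accuracy assumption at both $\mu$ and $-\mu$ therefore gives $|\tilde V(\mu)-V_n(\mu)|\le(\log n)^2/n$. In addition,
$$\mathbb E(c^\star-p_{\tilde z})^2=|\mu|(c^\star-\tilde V)\le\mathbb E(c^\star-p_{\hat z})^2+(\log n)^2/n .$$
Apply (5) with $\tilde z$ in place of $\hat z$, and use (3). Both $|\mathbb E\hat c-V_n|$ and $\mathbb E(\hat c-p_{\hat z})^2$ are then $O((\log n)^2/n)$. Lemma A.5 applies with $m=0$ and yields
$$\mathcal E\ge\mathbb E_0(\hat c-\tfrac12)^2\ge(1-o(1))\Gamma_{n,0}.\qquad∎$$

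### A.8 Lower bound in Theorem 5.3

We may assume $\mathcal D\le(\log n)^2/n$. By Lemma A.1, Lemma A.4 applies with $T=n$ and $H=\mathbf 1\{\hat z=1\}$.

Class 1 wins exactly when $N_1\ge k_0=\lceil n/2\rceil$. For $0\le d\le n-k_0$, put
$$w_d=\binom n{k_0+d}\Big/\binom n{k_0},\qquad g_d=\mathbb E[\hat c-\tfrac12\mid N_1=k_0+d].$$
By sufficiency, $g_d$ does not depend on $\mu$. With $z=(1+\mu)/(1-\mu)$, direct substitution gives
$$Q(\mu)=\frac12\binom n{k_0}\frac{z^{k_0}}{(1+z)^{n+1}}\,f(z),\qquad f(z)=\sum_dw_dz^d\big(1-z+2(1+z)g_d\big).\tag{16}$$

**The polynomial $f$ is close to 1 in mean square.** Write $f=1+U$, and let $\|U\|^2$ be the sum of the squared coefficients of $U$. Extended by zero for $d>n-k_0$, the weights $w_d$ decrease from 1 to 0 in steps of size at most $C/\sqrt n$. Also,
$$\sum_dw_d^2g_d^2\le\sum_dw_dg_d^2\le C\sqrt n\,\mathbb E_0(\hat c-\tfrac12)^2 .$$
Consequently,
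$$\|U\|^2\le C\big(n^{-1/2}+\sqrt n\,\mathcal D\big)=o(1).\tag{17}$$

**It is nearly zero on a short arc.** If $z=e^{iu}$ with $|u|\le y_0/4$, then $\mu=i\tan(u/2)$ and $|\mu|\le y_0/4$. Lemma A.4 and (16) give
$$|f(e^{iu})|\le C\sqrt n\,\eta\,n^{1/4}\le n^{-1/5}.$$

**Jensen's formula compares the two.** Let $U_0=U(0)$, which is real and $o(1)$. Use $\log|f|^2\le|f|^2-1$ off the arc. On the arc, this inequality has slack at least $\frac25\log n-1$. Thus
$$2U_0-2U_0^2\le\log|f(0)|^2\le\frac1{2\pi}\int_{-\pi}^\pi\log|f(e^{iu})|^2du\le2U_0+\|U\|^2-\frac{y_0}{4\pi}\Big(\frac25\log n-1\Big).$$
Since $U_0^2\le\|U\|^2$ and $y_0=\sqrt{\log n/n}$, we obtain $\|U\|^2\ge c_0(\log n)^{3/2}/\sqrt n$. By (17), $\mathcal D\ge c_0(\log n)^{3/2}/n$. ∎
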